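# A Short Proof of the Cottle–Guu Characterization of Sufficient Matrices

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Cottle and Guu showed that a real square matrix of order at least 2 is column sufficient exactly when all its principal pivotal transforms are column sufficient of order 2. We prove this theorem, with its variants for higher orders and for row sufficiency, by shrinking the support of a vector that violates the definition. The proof needs neither the theory of $P_0$-matrices nor a classification of the $2\times2$ case.

## 1. INTRODUCTION

Sufficient matrices were introduced by Cottle, Pang, and Venkateswaran [4] in their study of the linear complementarity problem. Given $M\in\mathbb R^{n\times n}$, call $x\in\mathbb R^n$ a *witness* for $M$ if

$$x_i(Mx)_i\le 0\ \text{ for every } i,\qquad x_k(Mx)_k<0\ \text{ for some } k.$$

The matrix $M$ is *column sufficient* if it has no witness, *row sufficient* if $M^T$ has none, and *sufficient* if neither has one.

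The main theorem of Cottle and Guu [2, Theorem 2] says that, for $n\ge2$, column sufficiency can be read off the $2\times2$ principal submatrices of the principal pivotal transforms of $M$. It is modeled on Parsons's theorem [9] for $P$-matrices. Their proof has two cases. If one of the products $x_i(Mx)_i$ of a witness is zero, they pivot to reach a smaller problem. If all the products are negative, they show that $M$ is a $P_0$-matrix, that is, has nonnegative principal minors. For this they use a classification of the $2\times2$ column sufficient matrices, the fact that column sufficient matrices are $P_0$, and Schur's determinantal formula. The Fiedler–Pták characterization of $P_0$ [6] then gives a contradiction.

The purpose of this note is to remove the second case and all the results it draws on. If a witness has three or more nonzero components, it can be moved along a line on which $x_k$ and $(Mx)_k$ both stay fixed, until another product vanishes. This is Lemma 1 below. It holds for every matrix, and with it the pivoting step alone proves the theorem.

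The pivoting step (Lemma 2) is essentially Case I in the proof of [2, Theorem 1]. E.-Nagy and Végh [5, Lemma 4.1] use a similar step to show that $P_*$-matrices are row sufficient. Moving a vector until a first component vanishes is the ratio test of linear programming, and sign-reversing vectors have been reduced in this spirit, in the setting of $P$-matrices, by Gale and Nikaido [7] and by Gordon and Shu [8]. The contribution here is the choice of a direction that preserves one strict inequality, and the resulting proof. More on pivoting and sufficiency can be found in [3, 11]. Those two texts were not at hand, so the comparison above is with [2], which contains the simplest earlier proof known to me.

## 2. BASIC PROPERTIES

The facts in this section are standard [1, 2, 10]. We verify them so that nothing need be quoted later. We write $e_i$ for the $i$th unit vector. The *support* of $x$ is the set $\{i:x_i\ne0\}$.

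Let $\alpha\subseteq\{1,\dots,n\}$ be such that $A=M_{\alpha\alpha}$ is nonsingular. With the indices in $\alpha$ listed first, $M$ and its *principal pivotal transform* $\wp_\alpha(M)$ are

$$M=\begin{pmatrix}A&B\\ C&D\end{pmatrix},\qquad 
\wp_\alpha(M)=\begin{pmatrix}A^{-1}&-A^{-1}B\\ CA^{-1}&D-CA^{-1}B\end{pmatrix}.\tag{1}$$

We allow $\alpha=\emptyset$, so that $M$ is one of its own transforms. Let $(\bar x,\bar y)$ be obtained from $(x,y)$ by interchanging $x_i$ and $y_i$ for each $i\in\alpha$. Solving the rows of $y=Mx$ indexed by $\alpha$ for $x_\alpha$ gives

$$y=Mx\iff \bar y=\wp_\alpha(M)\,\bar x.\tag{2}$$

**Definition.** For $1\le r\le n$, a matrix is *column sufficient of order $r$* when none of its $r\times r$ principal submatrices has a witness. It is *row sufficient of order $r$* when its transpose is column sufficient of order $r$, and *sufficient of order $r$* when both conditions hold.

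**(B1)** *The interchange in (2) matches the witnesses for $M$ with those for $\wp_\alpha(M)$.* Indeed, $\bar x_i\bar y_i=x_iy_i$ for all $i$.

**(B2)** *A transform of a transform of $M$ is a transform of $M$.* Let $N=\wp_\beta(\wp_\alpha(M))$, and let $\gamma$ be the symmetric difference of $\alpha$ and $\beta$. By (2), interchanging on $\gamma$ turns $y=Mx$ into the equivalent system $\bar y=N\bar x$. If $x$ vanishes off $\gamma$ and $M_{\gamma\gamma}x_\gamma=0$, then $\bar x=0$, so $\bar y=0$ and $x=0$. Hence $M_{\gamma\gamma}$ is nonsingular, and $N=\wp_\gamma(M)$.

**(B3)** *$M$ is column sufficient of order $r$ if and only if it has no witness with at most $r$ nonzero components.* Indeed, a vector $x$ vanishing off $\alpha$ is a witness for $M$ exactly when $x_\alpha$ is a witness for $M_{\alpha\alpha}$.

**(B4)** *If $M$ has no witness with at most two nonzero components, then for all $i,j$,*

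$$m_{ii}=0,\quad m_{ji}\neq0\quad\Longrightarrow\quad m_{ij}m_{ji}<0.\tag{3}$$

To see this, suppose (3) fails for $i,j$, and put $u=e_j-s\,m_{ji}e_i$ with $s>0$ large. Then $u_i(Mu)_i=-s\,m_{ij}m_{ji}\le0$ and $u_j(Mu)_j=m_{jj}-s\,m_{ji}^2<0$, so $u$ is a witness.

## 3. A PROOF BY SHRINKING THE SUPPORT

The first lemma produces a zero product, and the second uses that zero to remove an index from the support.

**Lemma 1.** *Let $x$ be a witness for $M$ whose support $\sigma$ has at least three elements. Then $M$ has a witness $z$ that vanishes off $\sigma$ and satisfies $z_i(Mz)_i=0$ for some $i\in\sigma$.*

*Proof.* Fix $k$ with $x_k(Mx)_k<0$. One homogeneous linear equation in two or more unknowns has a nonzero solution, so there is $d\ne0$, vanishing off $\sigma\setminus\{k\}$, with $(Md)_k=0$. Put

$$p_j(t)=(x+td)_j\,\bigl(M(x+td)\bigr)_j .$$

Then $p_k$ is a negative constant, and $p_j\equiv0$ for $j\notin\sigma$. Any $p_j$ with $d_j\neq0$ has a real zero. We may therefore choose $t$ of least absolute value such that $p_i(t)=0$ for some $i\in\sigma$. No $p_j(t)$ with $j\in\sigma$ is positive, since $p_j(0)\le0$ and $p_j$ would then have a zero of smaller absolute value. So $z=x+td$ is the required witness. ∎

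**Lemma 2.** *Let $M$ satisfy (3). Let $z$ be a witness for $M$ that vanishes off a set $\sigma$, and suppose $z_i(Mz)_i=0$ for some $i\in\sigma$. Then some principal pivotal transform of $M$ has a witness that vanishes off $\sigma\setminus\{i\}$.*

*Proof.* If $z_i=0$, or if $m_{ji}=0$ for all $j\in\sigma$, then replacing $z_i$ by $0$ changes none of the products $z_j(Mz)_j$. This gives the desired witness for $M$ itself.

Otherwise $(Mz)_i=0$, and we can choose $j\in\sigma$ with $m_{ji}\ne0$, taking $j=i$ if possible. Let $\alpha=\{i,j\}$. The block $M_{\alpha\alpha}$ is nonsingular: either it is the nonzero scalar $m_{ii}$, or $m_{ii}=0$ and its determinant is $-m_{ij}m_{ji}>0$ by (3). By (B1), $\bar z$ is a witness for $\wp_\alpha(M)$. It vanishes off $\sigma$ because $\alpha\subseteq\sigma$, and $\bar z_i=(Mz)_i=0$. ∎

**Theorem 1** (Cottle and Guu). *Let $M\in\mathbb R^{n\times n}$ and $2\le r\le n$. Then $M$ is column sufficient if and only if all its principal pivotal transforms are column sufficient of order $r$.*

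*Proof.* Necessity follows from (B1) and (B3). For the converse, suppose that the condition holds and $M$ has a witness. Among all witnesses for all transforms of $M$, take one with smallest support, and let $\bar M$ be its transform. By (B3) and (B4), this support has at least three elements and $\bar M$ satisfies (3). Lemmas 1 and 2 now give a witness with smaller support for a transform of $\bar M$. By (B2), this contradicts minimality. ∎

The case $r=2$ is Theorem 2 of [2], and the case $r=n-1\ge2$ is Theorem 1 of [2]. The row versions, Theorems 1′ and 2′ of [2], follow by transposition.

**Theorem 1′.** *Theorem 1 remains true if "column sufficient" is replaced throughout by "row sufficient," or by "sufficient."*

*Proof.* The matrices $M$ and $M^T$ admit the same pivot sets $\alpha$. By (1),

$$\wp_\alpha(M^T)=E\,\wp_\alpha(M)^TE,$$

where $E$ is diagonal with entries $1$ on $\alpha$ and $-1$ elsewhere. A vector $x$ is a witness for a matrix $N$ exactly when $Ex$ is a witness for $ENE$, and the two vectors have the same support. So, by (B3), $\wp_\alpha(M^T)$ is column sufficient of order $r$ exactly when $\wp_\alpha(M)$ is row sufficient of order $r$. Theorem 1 applied to $M^T$ now gives the row statement. The row and column statements together give the last one. ∎

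**Remark.** The argument is constructive. For $n\ge2$, start with any witness and apply Lemmas 1 and 2 in turn, stopping when the support has at most two elements or when (3) fails. In the latter event, (B4) supplies a witness with at most two nonzero components. Thus at most $n-2$ pivots, each of order 1 or 2, lead to a $2\times2$ principal submatrix that is not column sufficient.

## 4. A TEST BY THE SIGNS OF ENTRIES

The proof above is complete without a description of the $2\times2$ column sufficient matrices. To use the theorem as a test, however, one wants conditions on entries, such as those of [2, Lemma 1]. The same two lemmas provide them.

**Theorem 2.** *A real square matrix is column sufficient if and only if each of its principal pivotal transforms has a nonnegative diagonal and satisfies (3).*

*Proof.* Necessity follows from (B1), (B4), and the fact that $e_i$ is a witness whenever $m_{ii}<0$.

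Conversely, suppose that the conditions hold and a witness exists. Choose a witness $x$ with smallest support $\sigma$ over all transforms. By (B2), we may call its matrix $M$. Lemma 2 and minimality give $x_i(Mx)_i<0$ for all $i\in\sigma$, and Lemmas 1 and 2 give $|\sigma|\le2$. The nonnegative diagonal excludes $|\sigma|=1$. So $\sigma=\{i,j\}$ with $i\ne j$, and

$$0\le m_{ii}x_i^2<-m_{ij}x_ix_j,\qquad 0\le m_{jj}x_j^2<-m_{ji}x_ix_j .$$

Multiplying these inequalities yields $0\le m_{ii}m_{jj}<m_{ij}m_{ji}$. By (3), $m_{ii}\neq0$, and hence $m_{ii}>0$. Then $\wp_{\{i\}}(M)$ has the negative diagonal entry $m_{jj}-m_{ji}m_{ij}/m_{ii}$, a contradiction. ∎

**Remark.** The conclusion of (3) cannot be weakened to $m_{ij}\ne0$, which is the form the condition takes in [2, Lemma 2]. The matrix $\begin{pmatrix}0&1\\1&0\end{pmatrix}$ is its own only transform, has a nonnegative diagonal, and meets the weaker condition, yet $(1,-1)^T$ is a witness for it. This does not affect the theorems of [2].
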